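# Certifying Unsolvability of Temporal Planning Problems with Self-Overlap and One Bounded Fluent: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional temporal planning with self-overlapping actions is decidable if interfering events must be at least $\epsilon>0$ apart. We show that adding one integer fluent with values $0$ and $1$ makes it undecidable, under the PDDL 2.1 rule that increments of a fluent do not interfere. Unsolvability then has no sound and complete system of certificates. For one bounded fluent and closed duration intervals, we classify all finite sets of constant start and end increments that repeatable actions may use. Plan existence is in EXPSPACE if the set passes a test on signs and divisibility, and is undecidable otherwise. Under the stricter interference rule of Wang and Abdulaziz, it is in EXPSPACE for any number of bounded fluents.

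## 1 Introduction

A planner that finds a plan can hand it to a validator. A planner that finds none needs other evidence, namely a certificate of unsolvability [5]. Wang and Abdulaziz [16] provide such certificates for numeric temporal planning. They encode a problem as a network of timed automata and pass a model checker's output to a verified checker [17].

Their method makes three restrictions that concern us. Fluents must be bounded, because unbounded ones make planning undecidable [8]. Actions may not overlap themselves. Finally, two increments of the same fluent count as interfering, although PDDL 2.1 [3] allows them to be simultaneous.

The last two restrictions look removable under $\epsilon$-separation. Self-overlap only raises the complexity of propositional planning to EXPSPACE [6], a bounded fluent has finitely many values, and increments commute. We therefore ask: *under $\epsilon$-separation, do bounds on the fluents alone guarantee that every unsolvable problem has a certificate?*

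They do not. When increments cancel, any number of copies of an action can be running while the fluent stays small, and that number can serve as memory (Example 1). For one fluent, we determine exactly which increments make this memory strong enough for undecidability.

Our contributions are the following.

- **(Contribution i)** Plan existence is undecidable with one fluent in $\{0,1\}$, fixed durations, $\epsilon=1$ and one self-overlapping action (Theorem 1).
- **(Contribution ii)** For one bounded fluent, constant increments and closed duration intervals, we prove a dichotomy between EXPSPACE and undecidability (Theorem 2).
- **(Contribution iii)** In the same setting with any number of bounded fluents, we give a linear condition that ensures membership in EXPSPACE. Under the interference rule of [16], no condition is needed (Theorem 3).

## 2 Background and Definitions

We follow [16], except that we allow self-overlap, distinguish increments from assignments, and use closed duration intervals as PDDL 2.1 does.

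**Definition 1 (Bounded temporal planning problem).** A problem $\Pi$ consists of propositions, integer fluents, a set $A$ of actions, an initial state, a goal condition and a rational $\epsilon>0$. Each fluent $f$ has a finite interval $D_f$ that contains its initial value.

An *action* has a start snap action, an end snap action, an invariant condition and a duration interval $[l,u]$ with rational $0\le l\le u$. A *snap action* has a precondition, added and deleted propositions, and at most one update per fluent. An update is an *increment* $f\mathrel{+}=c$ by a constant $c\in\mathbb Z$, or an *assignment* of an expression to $f$.

Expressions are built from fluents and integers with $+$, $-$ and $\cdot$. Conditions are conjunctions of propositions and comparisons of expressions. Numbers are written in binary.

**Definition 2 (Interference).** A snap action *reads* the propositions and fluents in its precondition and on the right of its assignments. Two snap actions *interfere* if

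1. one reads something that the other adds, deletes or updates;
2. one adds a proposition that the other deletes; or
3. both update the same fluent, and at least one of these updates is an assignment.

This is the rule of [3] for constant increments, and it is our default. Under the *strict rule* of [16], any two updates of the same fluent interfere.

**Definition 3 (Valid plan).** A *plan* is a finite multiset of *copies* $\langle\pi,t,t'\rangle$, where $\pi\in A$, the times $t,t'\ge0$ are rational, and $t'-t$ lies in the duration interval of $\pi$. A copy gives an *occurrence* of the start of $\pi$ at $t$ and of its end at $t'$.

The occurrences at one time are applied together. Deletions precede additions, assignments are evaluated in the previous state, and the increments of all occurrences are summed. Let $M(r)$ be the state after all occurrences at times $\le r$. The plan is *valid* if

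1. distinct occurrences that interfere are at least $\epsilon$ apart, even if they are occurrences of the same snap action;
2. each precondition holds just before its occurrence;
3. the invariant of each copy $\langle\pi,t,t'\rangle$ holds in $M(r)$ for $t\le r<t'$;
4. each fluent $f$ lies in $D_f$ in every state; and
5. the final state satisfies the goal.

**Definition 4 (Effect pair).** An action is *repeatable* if neither of its snap actions interferes with itself. All its updates are then increments. Its *effect pair* $(s,e)$ consists of the vectors that it adds to the fluents at its start and at its end.

For finite $\Gamma\subseteq\mathbb Z^2$, let $\mathrm{Plan}(\Gamma)$ be plan existence for problems with one fluent in which every repeatable action has its effect pair in $\Gamma\cup\{(0,0)\}$. Other actions are unrestricted. A pair is *two-ended* if both entries are nonzero, and *one-ended* if exactly one is. Its *sum* is $s+e$.

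*Example 1.* A box has room for one spare fuse, so its content $f$ lies in $[0,1]$. Fuses can be bought and sold. The action *lend* takes a fuse at its start and returns it 8 seconds later, so its effect pair is $(-1,1)$. A fuse can be lent again at the instant it returns. The agent can thus own any number of fuses without overfilling the box. Under the strict rule, loans start at least $\epsilon$ apart, so at most $8/\epsilon+1$ run at once.

## 3 Encoding

We encode a machine model into planning in two stages. The first model records only how many copies start at each step.

**Definition 5 (Balance automaton).** A *balance automaton over $\Gamma$* has finitely many *channels* $\chi$, each with a pair $(s_\chi,e_\chi)\in\Gamma$ and an integer *delay* $\delta_\chi\ge1$. Its control is a finite automaton with initial state $q_I$ and final state $q_F$. Transitions are labelled $(c,S,E)$, where $c\in\mathbb Z$, and $S$ and $E$ are the sets of channels that may start and end.

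It *accepts* if there are a path from $q_I$ to $q_F$ with labels $(c_j,S_j,E_j)_{1\le j\le n}$, $n\ge1$, and numbers $x_\chi(j)\in\mathbb N$ such that

$$\sum_\chi\bigl(s_\chi\,x_\chi(j)+e_\chi\,x_\chi(j-\delta_\chi)\bigr)=c_j\qquad(1\le j\le n).\tag{1}$$

Here $x_\chi(j)$ must be $0$ unless $1\le j\le n-\delta_\chi$, $\chi\in S_j$ and $\chi\in E_{j+\delta_\chi}$.

By adding a fresh final state, we may assume that $q_F\ne q_I$ and that no transition leaves $q_F$.

**Definition 6 (Problem for a balance automaton).** Let $\mathcal B$ be a balance automaton and $D\ni0$ a finite interval. The problem $\Pi(\mathcal B,D)$ has $\epsilon=1$ and one fluent $f$, with $D_f=D$. Initially $f=0$ and only $at_{q_I}$ holds. The goal is $at_{q_F}$. There are three kinds of action.

1. Each transition from $q$ to $q'$ with label $(c,S,E)$ has a *step* action, with duration 3 and invariant $f\in D$.
   - Its start requires and deletes $at_q$, and assigns $f:=\max(-c,0)$. It adds $open$, $todo$, $go_\chi$ for $\chi\in S$, and $stop_\chi$ for $\chi\in E$.
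   - Its end requires $f=\max(c,0)$ and, unless $q'=q_F$, also $done$. It deletes $open$, $todo$, $done$ and all $go_\chi$ and $stop_\chi$, and adds $at_{q'}$.
2. The *clip* action has duration 3. Its start requires $open$ and $todo$, deletes $todo$ and adds $done$. Its end requires $open$.
3. Each channel $\chi$ has an action of duration $4\delta_\chi$. Its start requires $open$ and $go_\chi$ and applies $f\mathrel{+}=s_\chi$. Its end requires $open$ and $stop_\chi$ and applies $f\mathrel{+}=e_\chi$.

Only the channel actions are repeatable. The clip, a device of Fox, Long and Halsey [4], ties consecutive steps together.

### 3.1 Registers

The second model treats the amount that running copies will eventually add to $f$ as the content of a register.

**Definition 7 (Hop program).** A *hop* consists of a pair $(s,e)$ and an *offset* $c\in\mathbb Z$. It can be applied to an integer $z$ if $z+c+sx=0$ for some $x\in\mathbb N$, and its result is $ex$. A hop *over $\Gamma$* uses one of the following:

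- a pair of $\Gamma$ with $s\neq0$;
- the pair $(-h,0)$, where $h>0$ and $(0,-h)\in\Gamma$;
- the pair $(0,0)$, in which case it is a *null hop* and only tests $z+c=0$.

A *round* gives each of finitely many registers a nonempty sequence of hops and a destination register. Each sequence is applied to the content of its register. Each register then receives the sum of the results destined for it.

A *hop program* is a finite automaton whose transitions are labelled with rounds. It *accepts* if some path from its initial to its final state can be executed so that all registers are zero at the beginning and at the end.

Unless stated otherwise, a register is its own destination, and a register that we do not mention performs a null hop with offset $0$.

## 4 Correctness

**Lemma 1.** *If $\Pi(\mathcal B,D)$ is solvable, then $\mathcal B$ accepts. If $\mathcal B$ accepts, then $\Pi(\mathcal B,D)$ is solvable for $D=[-H,H+c_{\max}]$. Here $H=\sum_\chi(|s_\chi|+|e_\chi|)$, and $c_{\max}$ is the largest $|c|$ in a label.*

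*Proof.* Take a valid plan. Two starts that consume the same $at_q$ interfere. Hence at every time either one $at_q$ holds and no step is running, or none holds and one step is running. The steps therefore follow a path from $q_I$ to $q_F$. The end of a step interferes with the start of the next, so their start times satisfy $T_{j+1}\ge T_j+4$.

All other snap actions require $open$, and so interfere with both ends of every step. They can only occur in a *window* $[T_j+1,T_j+2]$.

Every step but the last needs a clip to start in its window. That clip ends between $T_j+4$ and $T_j+5$, and it must end in a window. This forces $T_{j+1}=T_j+4$, and the clip occupies $[T_j+2,T_j+5]$.

A copy of $\chi$ that starts in window $j$ thus ends in window $j+\delta_\chi$. Let $x_\chi(j)$ count these copies. The propositions $go_\chi$ and $stop_\chi$ give the side conditions of Definition 5, and the test on $f$ at the end of step $j$ is (1).

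Conversely, take an accepting path. Start step $j$ at $T_j=4j$ and, for $j<n$, a clip at $T_j+2$. Start copies of $\chi$ at the times $T_j+1+i/x_\chi(j)$, for $1\le i\le x_\chi(j)$. Occurrences in the same window do not interfere, and any other two occurrences are at least 1 apart. All preconditions hold. For $0\le\theta\le1$, the value of $f$ at time $T_j+1+\theta$ is

$$\max(-c_j,0)+\sum_\chi\bigl(s_\chi\lfloor\theta x_\chi(j)\rfloor+e_\chi\lfloor\theta x_\chi(j-\delta_\chi)\rfloor\bigr).$$

By (1), this is within $H$ of $\max(-c_j,0)+\theta c_j$, which lies in $[0,|c_j|]$. ∎

**Lemma 2.** *From a hop program over $\Gamma$, one can compute a balance automaton over $\Gamma$ that accepts if and only if the program does.*

*Proof.* Append to the program a last round of null hops with offset $0$. Suppose there are $k$ registers, each with at most $m$ hops per round. Replace each round by a path of $km$ transitions. Hop $i$ of register $r$, for $0\le i<m$ and $1\le r\le k$, is placed at position $ik+r$.

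The transition for a hop with offset $c$ has constant $-c$. It lets one channel start, whose pair is that of the hop. The delay of this channel leads to the next hop of $r$ in the round. For the last hop of $r$, it leads to the first hop of the destination in the next round. Null hops let no channel start. Neither do unused positions, which have constant $0$. These channels may end at any step.

A hop $(-h,0)$ that comes from $(0,-h)\in\Gamma$ is treated differently. It uses a channel with pair $(0,-h)$ and delay 1, which may start at every step but may end only at the positions of such hops. We add an unused first step, so that every hop has a preceding step.

By induction, the amounts that earlier hops deliver to the position of a hop sum to the current content $z$ of its register, and nothing is delivered to an unused position. Equation (1) at the position of a hop thus reads $z+sx=-c$, which is the condition for applying it. ∎

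**Theorem 1.** *Plan existence is undecidable for problems with $\epsilon=1$, one fluent with $D_f=[0,1]$, fixed durations 3 and 8, and one repeatable action, whose effect pair is $(-1,1)$. No other action overlaps itself in a valid plan of the problems constructed.*

*Proof.* It is undecidable whether a two-counter machine started with zero counters halts with zero counters [12]. We simulate each instruction by a round with one hop per counter. The pair $(-1,1)$ with offset $1$ increments a counter. With offset $0$ it keeps the counter, and with offset $-1$ it decrements a positive counter. A null hop with offset $0$ tests for zero.

Lemma 2 yields an automaton $\mathcal B$ with a single channel, of delay 2, and with constants in $\{-1,0,1\}$. By Lemma 1, it accepts if $\Pi(\mathcal B,[0,1])$ is solvable.

For the converse, (1) reads $x(j)=x(j-2)-c_j$. Schedule steps and clips as in Lemma 1. Whenever a copy of the channel ends, start a new one at the same instant, with two exceptions.

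- If $c_j=1$, one copy ending in window $j$ is not renewed, and $f$ goes from $0$ to $1$.
- If $c_j=-1$, an extra copy starts at an unused instant of window $j$, and $f$ goes from $1$ to $0$.

So $f$ stays in $\{0,1\}$. Finally, $todo$ permits only one clip per window, so the last claim follows from the times found in Lemma 1. ∎

*Remark.* The reduction does not depend on two conventions of Definition 3. Condition 4 is implied by the invariants of the steps. Moreover, all durations are fixed and the constructed plans contain no identical copies. Our undecidability results therefore also hold if the snap actions at one time are read as a set, as in [16]. Our upper bounds are proved for Definition 3, where every occurrence counts.

## 5 Classification

**Definition 8 (Tame set).** A finite $\Gamma\subseteq\mathbb Z^2$ is *tame* if it, or its negation $-\Gamma$, satisfies both of the following.

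- **(T1)** Every two-ended pair has a positive sum.
- **(T2)** Either every one-ended pair has a positive sum, or, in every pair with entries of opposite signs, the negative entry divides the positive one.

**Theorem 2.** *Let $\Gamma\subseteq\mathbb Z^2$ be finite. If $\Gamma$ is tame, then $\mathrm{Plan}(\Gamma)$ is in EXPSPACE. Otherwise it is undecidable, even with $\epsilon=1$ and fixed integer durations.*

| $\Gamma$ | $\mathrm{Plan}(\Gamma)$ |
|---|---|
| any set of one-ended pairs | in EXPSPACE |
| $\{(-1,1)\}$ | undecidable |
| $\{(1,1),(-1,-1)\}$ | undecidable |
| $\{(-2,3)\}$ | in EXPSPACE |
| $\{(-2,4),(-1,0)\}$ | in EXPSPACE |
| $\{(-2,3),(-1,0)\}$ | undecidable |

*Proof sketch (Appendices A and B give the full proof).* If $\Gamma$ is not tame, hops may still be unable to preserve a value. We then let two registers grow while they record the two sides of a Post correspondence problem, and we test them for equality. In the last row of the table, a large register can only grow or be discarded. There we test a congruence modulo a power of 2, and two timers force this power to exceed both values.

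If $\Gamma$ is tame and all nonzero pairs have positive sums, many overlapping copies would produce a surplus that nothing can absorb. If a one-ended pair can absorb it, divisibility lets us drop the surplus as soon as it appears and put it back afterwards. ∎

**Theorem 3.** *For any number of bounded fluents, plan existence is in EXPSPACE*

1. *for problems with a vector $\lambda$ such that $\lambda\cdot(s+e)>0$ for every nonzero effect pair $(s,e)$ of a repeatable action; and*
2. *for all problems, under the strict rule.*

The proof is in Appendix B. The first condition can be checked by linear programming.

**Corollary 1.** *The unsolvable instances of $\mathrm{Plan}(\Gamma)$ have a sound and complete system of finite, algorithmically checkable certificates if and only if $\Gamma$ is tame.*

*Proof.* For tame $\Gamma$, the trace of a deterministic decision procedure is a certificate. Conversely, given such a system, we could decide $\mathrm{Plan}(\Gamma)$ by enumerating plans and certificates in parallel. ∎

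## 6 Discussion

Bounds on fluents and $\epsilon$-separation do not make temporal planning decidable. In particular, no computable encoding into timed automata with bounded variables is exact for the problems of Theorem 1. The soundness theorem of [16] is unaffected, since it excludes self-overlap. Our results show that the stricter interference rule used there matters once self-overlap is allowed: it separates EXPSPACE from undecidability.

The closest results on planning are those of Rintanen [15] for discrete time and of Gigante et al. [6] for dense time. The latter show that propositional planning with self-overlap is EXPSPACE-complete under $\epsilon$-separation, and undecidable if separation only has to be nonzero. Helmert's classification [8] concerns sequential planning with unbounded fluents, and Gigante and Scala [7] study the compilation of bounded fluents in that setting. Micheli, Scala and Valentini [11] compile temporal planning with simultaneous increments into PDDL+, assuming no self-overlap.

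Equations like (1) also arise in algebra. Narendran [13] proved that linear systems over $\mathbb N[X]$ are undecidable, and Dong [2] decided the case of one homogeneous equation. Lohrey, Steinberg and Zetzsche [10] encode two-counter machines in the wreath product $\mathbb Z\wr\mathbb Z$, and the counter simulation in Theorem 1 is close to theirs. Those reductions choose their own coefficients, whereas Theorem 2 must work with any prescribed set of pairs. The rounding in Appendix A resembles numeration in a rational base [1]. Lemma 6 adapts the digitisation argument of Henzinger, Manna and Pnueli [9].

For several fluents, Theorem 3 gives only a sufficient condition, and a full classification remains open. We have also not treated strict duration bounds in the upper bounds.

## A Proof of Theorem 2: Undecidability

In this appendix $a,b,a',b',h$ are positive integers, and $C$ is the largest absolute value of an entry in $\Gamma$.

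**Definition 9 (Chain).** A *chain* is a sequence $(s_1,e_1),\dots,(s_L,e_L)$ of two-ended pairs of $\Gamma$ in which $e_i$ and $s_{i+1}$ have opposite signs. Its *gain* is $\prod_i|e_i|/|s_i|$. It is a *loop* if $s_1<0<e_L$. Repeating a loop gives a loop.

**Lemma 3.** *If $\Gamma$ has a loop of gain 1, then acceptance of hop programs over $\Gamma$ is undecidable.*

*Proof.* Let $\kappa=\prod_i|s_i|$. Run the loop with first offset $c$ and all other offsets $0$. This maps $z$ to $z+c$ if $z+c$ is a nonnegative multiple of $\kappa$, and is impossible if $z+c<0$. Store $\kappa$ times each counter, and simulate a two-counter machine as in Theorem 1. ∎

The next lemma lets a register guess a large number using bounded offsets.

**Lemma 4.** *Take a chain of length $L$ and gain $g$, and an integer $t$ with $te_L\ge0$ and $|t|<g$. With suitable offsets of absolute value less than $C$, the chain takes $0$ to some $z$ with $|t-z|<C$. If $e_L$ divides $t$, we can have $z=t$.*

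*Proof.* Put $t_{L+1}=t$. For $i=L,\dots,1$, put $x_i=\lfloor t_{i+1}/e_i\rfloor$ and $t_i=-s_ix_i$. The sign condition on chains gives $x_i\ge0$. Since $|t_i|\le|t_{i+1}||s_i|/|e_i|$, we get $|t_1|<1$, so $t_1=0$.

Give the first hop offset $0$, and give hop $i+1$ offset $t_{i+1}-e_ix_i$. Then hop $i$ has result $e_ix_i$, and $|t_{i+1}-e_ix_i|<|e_i|$ for every $i$. If $e_L$ divides $t$, then $e_Lx_L=t$. ∎

**Lemma 5.** *Acceptance of hop programs over $\Gamma$ is undecidable in each of these cases:*

1. *$\Gamma$ has a loop of gain greater than 1 and a two-ended pair with negative sum;*
2. *$\Gamma$ contains $(-a,b)$ with $a<b$ and $a\nmid b$, and a one-ended pair with negative sum.*

*Proof.* We reduce from Post's correspondence problem [14]. Given finitely many pairs $(u_i,v_i)$ of nonempty words over $\{1,2\}$, it is undecidable whether $u_{i_1}\cdots u_{i_n}=v_{i_1}\cdots v_{i_n}$ for some indices with $n\ge1$.

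**Writing a word.** In both cases, repetition gives a loop of gain $g\ge4$. To *round up* a hop, let the program choose its offset from $\{0,\dots,|s|-1\}$ if $s<0$, and from the negatives of these numbers if $s>0$. On a content $z$ with $zs\le0$, exactly one choice is applicable, and the result has absolute value $|e|\lceil|z|/|s|\rceil$.

Rounding up every hop of the loop thus computes a function $\Phi:\mathbb N\to\mathbb N$. For some integer constant $R\ge1$,

$$\Phi(0)=0,\qquad gz\le\Phi(z)\le gz+R.$$

To write the letter $\ell$, add $R\ell$ to the first offset. This maps $z$ to $\Phi(z+R\ell)$. Let $[w]$ be the result of writing the word $w$ from $0$.

The map $w\mapsto[w]$ is injective. To see this, pad two different words on the left with the letter $0$ until they have the same length, which does not change their values. After the first position where they differ, the contents differ by at least $gR-R\ge3R$. If the contents differ by at least $3R$, then the next arguments of $\Phi$ differ by at least $R$, so the next contents again differ by at least $3R$.

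The program has a *writing phase* of $n\ge1$ rounds, whose last round is chosen nondeterministically. Each round picks an index $i$, writes $u_i$ to a register $X$, and writes $v_i$ to a register $Y$. Afterwards

$$0\le X,Y\le2^{\gamma n}$$

for an integer $\gamma\ge1$ computable from the instance. The chosen indices form a solution exactly if $X=Y$. It remains to test this equality. Tests (a) and (b) cover case 1, and test (c) covers case 2.

**(a) $\Gamma$ contains $(-a,b)$ with $b<a$.** After the writing phase, $X$ and $Y$ repeatedly perform this hop with a common offset from $\{0,-1,\dots,1-a\}$. Each such hop is injective, so both registers can reach $0$ only if $X=Y$. If $X=Y$, they do reach $0$, because $b\lfloor z/a\rfloor<z$ for $z>0$.

**(b) $\Gamma$ contains $(a,-b)$ with $a<b$, or contains $(-a,-b)$.** In the first case, take the chain of $\rho n$ copies of $(a,-b)$. In the second, take $\rho n$ copies of the loop followed by $(-a,-b)$. Choose the constant $\rho$ so that the gain exceeds $2^{\gamma n}$ for every $n\ge1$. In both cases the last entry of the chain is negative.

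Two more registers $X'$ and $Y'$ run this chain during the writing phase, at $\rho$ copies per round. The extra hop, if any, is in the last round. They use common offsets of absolute value less than $C$, so their results are equal.

In the last writing round, the destination of $X'$ is $X$ and that of $Y'$ is $Y$. Then $X$ and $Y$ perform a null hop with a common offset of absolute value less than $C$. This can succeed only if the written values were equal. If they were, apply Lemma 4 with $t$ the negative of their common value. It gives offsets for which the test succeeds.

**(c) Case 2.** Write $b/a=\beta/\alpha$ in lowest terms, so $\alpha\ge2$. The one-ended pair gives a hop $(-h,0)$. By rounding it up, the program can *clear* any nonnegative register.

Call the hop $(-a,b)$ with offset $0$ *plain*. The *life* of $z\ge0$ is the number of consecutive plain hops that can be applied to $z$, possibly infinite. A nonnegative register has life $0$ exactly if it can perform $(-a,b)$ with an offset in $\{1,\dots,a-1\}$. We say that it *expires* when it does so and is then cleared.

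The life of $b\alpha^k$ is exactly $k$. Indeed, after $i$ plain hops the content divided by $a$ is $\beta^{i+1}\alpha^{k-i-1}$, which is an integer exactly if $i<k$.

The program uses two timer registers $T$ and $T'$, and has three phases.

1. For any number of rounds, $T$ and $T'$ perform the hop $(-a,b)$ with common offsets of absolute value less than $C$. They end with the same content $t\ge0$.
2. The writing phase follows. In each round, $T$ performs two plain hops and $T'$ performs one. At the end of the last round, $T$ expires.
3. In each further round, $T'$ performs one plain hop. Meanwhile $X$ and $Y$ perform $\gamma+1$ hops $(-a,b)$ with common offsets from $\{0,\dots,a-1\}$. At the end of the last round, $T'$ expires and $X$ and $Y$ are cleared.

Suppose the program accepts and the writing phase has $n$ rounds. Since $T$ expires, $t$ has life $2n$. So $T'$ enters phase 3 with life $n$, and that phase has exactly $n$ rounds. Every common hop multiplies $X-Y$ by $\beta/\alpha$, and the result is an integer. Hence $\alpha^{(\gamma+1)n}$ divides the difference of the written values. This difference has absolute value at most $2^{\gamma n}$, so it is zero.

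Conversely, take a solution of length $n$. By Lemma 4, phase 1 can produce $t=b\alpha^{2n}$. Phases 2 and 3 can then be executed, and they leave all registers zero. ∎

*Proof of the undecidability in Theorem 2.* By Lemma 1, it suffices to show that acceptance of balance automata over $\Gamma$ is undecidable. Two operations on $\Gamma$ preserve this property.

- *Negation* replaces $(s,e)$ by $(-s,-e)$. In the automaton, negate all constants.
- *Reversal* replaces $(s,e)$ by $(e,s)$. In the automaton, reverse all transitions, exchange $q_I$ with $q_F$, and exchange $S$ with $E$.

By Lemma 2, it is thus enough to reach a hypothesis of Lemma 3 or Lemma 5 by these operations. A set without two-ended pairs is tame, so $\Gamma$ has such pairs. There are three cases.

*Some two-ended pair has sum zero.* Up to negation it is $(-a,a)$, which is a loop of gain 1.

*Two two-ended pairs have sums of opposite signs.* Suppose one of them has entries of opposite signs. Negate if necessary so that its sum is positive, and reverse if necessary so that it is $(-a,b)$. Then case 1 of Lemma 5 applies.

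Otherwise the pairs are $(-a,-b)$ and $(a',b')$, and in this order they form a loop. If its gain is 1, Lemma 3 applies. If not, we may assume that the gain exceeds 1, because reversal inverts it. Again case 1 of Lemma 5 applies.

*All two-ended pairs have nonzero sums of the same sign.* Up to negation (T1) holds, so (T2) fails. Up to reversal, this is case 2 of Lemma 5. ∎

## B Proofs of the Upper Bounds

Scale time so that $\epsilon$ and all duration bounds are integers. This increases the size of the input polynomially.

**Lemma 6.** *Under either interference rule, a solvable problem has a valid plan in which all times are integers.*

*Proof.* Replace each time $t$ of a valid plan by $\lfloor t\rfloor$. This preserves non-strict integer bounds on differences of times, and hence durations and separation.

The occurrences moved to an integer $n$ were less than $\epsilon$ apart, so no two of them interfere. None changes anything that another reads, and applying them together has the same result as applying them in their original order. By induction, all preconditions hold, and the new state $M(n)$ is the old state just before $n+1$. This preserves the bounds and the goal.

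A copy that ran from $t$ to $t'$ now needs its invariant in $M(n)$ for $\lfloor t\rfloor\le n<\lfloor t'\rfloor$. For such $n$ we have $t<n+1\le t'$, so the invariant held just before $n+1$ in the old plan. ∎

From now on, all times are integers. An *edge* of a plan is a distinct triple $\langle\pi,t,t'\rangle$ in it, and its *multiplicity* is its number of copies. Let $U$ be the largest duration bound. At most $N=2|A|(U+1)$ starts and ends of edges fall on any one time. Let $C\ge1$ bound the lengths of the intervals $D_f$ and the absolute values of all increments. We use three facts.

**(F1)** Edges of non-repeatable actions have multiplicity 1, because two copies would interfere.

**(F2)** Changing the multiplicities of repeatable edges to other positive values preserves validity, provided that the total increment at each time is unchanged. The states and the conditions to be checked stay the same, and no new interference arises.

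**(F3)** For an exponential bound $B$, the existence of a valid plan with multiplicities at most $B$ can be decided in exponential space. Guess the edges starting at each time in turn. Store only the state, the unfinished edges and the snap actions of the last $\epsilon$ time units, all relative to the current time. Savitch's theorem removes the nondeterminism.

**Lemma 7.** *Let $W,K\ge1$ be integers. Take a finite multiset of copies with integer times and durations at most $U$. Give each copy a weight $w$ at its start and a weight $w'$ at its end, with $w+w'\ge1$ and $|w|+|w'|\le W$. If the total weight at each time is at most $K$, then at most $24K(U+1)W^2$ copies start at any one time.*

*Proof.* Cut $\mathbb Z$ into consecutive cells of $U+1$ times. Let $n_j$ count the copies that start in cell $j$. Each of them ends in cell $j$ or $j+1$. Put $K'=K(U+1)$.

For $i<k$, add up the weights in cells $i+1,\dots,k$. A copy that starts in a cell strictly between $i$ and $k$ contributes at least 1. A copy that starts in cell $i$ or $k$ contributes at least $-W$. Other copies contribute nothing. Hence

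$$\sum_{i<j<k}n_j\le W(n_i+n_k)+K'(k-i).\tag{2}$$

Number the cells so that $m=n_0$ is the largest count, and put $R=4W^2$. With $i=-R-1$ and $k=R+1$, (2) gives

$$\sum_{|j|\le R}n_j\le2Wm+4K'R.$$

So some $r\in\{1,\dots,R\}$ satisfies $n_{-r}+n_r\le m/(2W)+4K'$. With $i=-r$ and $k=r$, (2) now gives $m\le m/2+4K'W+2K'R$. Thus $m\le24K'W^2$. ∎

### B.1 Proof of Theorem 3

Take a valid plan. By (F2), we may give multiplicity 1 to every repeatable edge whose effect pair is zero. Under the strict rule, repeatable actions have no updates, so (F1) and (F3) prove part 2.

For part 1, the system $\lambda\cdot(s+e)\ge1$ over the nonzero effect pairs is feasible. It therefore has an integer solution $\lambda$ of polynomial bit size. Give each repeatable copy with a nonzero pair the weights $\lambda\cdot s$ and $\lambda\cdot e$.

Fix a time and a fluent. If the fluent is assigned at that time, it is not incremented. Otherwise it changes by at most $C$, and non-repeatable edges contribute at most $NC$, both in absolute value. So the total weight at each time is at most $\|\lambda\|_1(N+1)C$. Lemma 7 gives an exponential bound on multiplicities, and (F3) applies. ∎

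### B.2 Proof of the upper bound in Theorem 2

Replacing $f$ by $-f$ if necessary, assume that $\Gamma$ satisfies (T1) and (T2). If all one-ended pairs have positive sums, apply Theorem 3 with $\lambda=1$. Otherwise, each repeatable edge with a nonzero pair is of one of three kinds.

- A *source* has no negative entry.
- A *sink* has entries $0$ and $-h$, in either order, with $h>0$.
- A *converter* has entries $-a$ and $b$, in either order, with $0<a<b$ and $a\mid b$. Its *input* is the time of the increment $-a$, and its *output* is the time of the increment $b$. The output may precede the input.

Let $\mu$ be the product of the absolute values of the nonzero entries in $\Gamma$. A time is *drained* if a possibly empty path of converters, each followed from input to output, leads from it to the negative increment of a sink.

A *relaxed plan* is a plan together with numbers $y_t\in\mathbb N$, where $y_t=0$ unless $t$ is drained. It must satisfy Definition 3 when $f$ is further decreased by $\mu y_t$ at each time $t$. A drained time has an increment of $f$, so it has no assignment to $f$.

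**A relaxed plan yields a valid plan.** Take $t$ with $y_t>0$ and a path from $t$ to a sink. Setting $y_t$ to zero leaves a surplus $\sigma=\mu y_t$ at $t$. Add $\sigma/a$ copies of the first converter. This cancels the surplus at $t$ and creates the surplus $(b/a)\sigma$ at the output. As $a\mid b$, the new surplus is again a multiple of $\mu$.

Continue along the path, and cancel the last surplus with copies of the sink. All states are unchanged, so validity is preserved as in (F2). Repeat this for every $t$.

**A valid plan yields a small relaxed plan.** A valid plan is a relaxed plan with $y=0$. Among the relaxed plans with the same edges and states, choose one with the fewest copies. Call an edge *large* if its multiplicity exceeds $\mu$, and call a time *rich* if $y_t\ge2C$. Edges with a zero effect pair have multiplicity 1. Minimality has three further consequences.

1. No sink is large. Otherwise we could remove $\mu/h$ copies and increase $y$ by 1 at its negative increment.
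2. No large converter has a rich output. Otherwise we could remove $\mu$ copies, decrease $y$ by $b$ at the output, and increase $y$ by $a$ at the input. The input is drained because the output is.
3. Every large source has a positive increment at a time that is not rich. Otherwise we could remove $\mu$ copies and decrease $y$ by the corresponding entries, which is at most $2C$ at any time.

So every large edge is a source or a converter. Give each of its snap actions weight $0$ if its time is rich, and weight equal to its increment otherwise. The two weights of a converter sum to $b$ or $b-a$, and those of a source sum to at least 1. Their absolute values sum to at most $2C$.

At a rich time, the total weight is $0$. At any other time, it is the total increment of the large edges. This is $0$ if $f$ is assigned. If not, it equals the change of $f$, plus $\mu y_t$, minus the increments of the other edges. It is therefore at most

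$$C+2C\mu+N\mu C.$$

Lemma 7 now bounds all multiplicities exponentially. The numbers $y_t$ are then exponentially bounded too, since $f$ stays in $D_f$.

**Finding a small relaxed plan.** We proceed as in (F3) and also guess the numbers $y_t$. It remains to check that every time with $y_t>0$ is drained.

To do so, we guess a *pointer* for some times. A time may point to a terminal symbol if a sink has its negative increment there. It may also point to the output of a converter of which it is the input. Every time with $y_t>0$, and every time that is pointed to, must have a pointer. These conditions are local, because pointers span at most $U$ time units. Pointers without a cycle prove that all their times are drained. Conversely, shortest paths to sinks give such pointers for all drained times.

To exclude cycles, we store the pointers of the last $U+1$ times. Before discarding the oldest time, we reject if it points to itself. Otherwise we redirect every stored pointer that leads to it to its own target. No later time can point to it, and the redirection preserves the presence or absence of a cycle. At the end of the plan, we discard the remaining times in the same way.

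This uses exponential space, which completes the proof. ∎
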